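# Compact Reformulations of Moment Robust Unit Commitment with Ramp Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The moment robust unit commitment model of Gourtani, Xu, Pozo and Nguyen contains a semi-infinite constraint. We ask how large a finite replacement for that constraint must be. The system has one bus, $I$ units and $T$ periods, and the net load has a known mean and lies in a box centred at that mean. We give a mixed integer linear program of size $O(IT^2)$ whose cost is at least the true robust cost, and at most the robust cost for a box widened by the factor $2(1+\ln T)$. For a fixed fleet with positive ramp limits and bounded integer prices, we give an exact program of size $O(T)$.

We then show that, for every $\rho<1$, units that can ramp a fraction $\rho$ of their capacity per period can imitate any capacitated undirected network. The resulting lower bounds concern formulations that are valid for all schedules and add only continuous variables. In the worst case, exact semidefinite formulations have size $\exp(\Omega(\min\{I,T\}))$, by a reduction to a recent theorem of Pelleriti and Pokutta. Linear formulations of polynomial size need a widening factor $\Omega(\log T)$ when the fleet grows with $T$. At $\rho=1$ the first program is exact.

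**Key words:** Unit commitment; distributionally robust optimization; ramp constraints; affine decision rules; extended formulations

## 1 Introduction

A day-ahead wind forecast often supplies little more than a mean and a range. Gourtani, Xu, Pozo and Nguyen [12] built a unit commitment (UC) model for this situation, with ramp limits and an $n-1$ security criterion. It minimizes the worst expected cost over all distributions with the given mean and support. Duality turns it into a program with one constraint for each load path. The authors note that the recourse cost is neither linear nor quadratic, conclude that a semidefinite reformulation is impossible, and sample the constraints instead.

Their observation excludes one technique. It leaves open whether a small reformulation exists, and how close one can come when it does not. These are the questions we study. Following Ben-Tal and Nemirovski [4], we measure an approximation by the factor by which it effectively widens the uncertainty set.

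Besides sampling, there are two established approaches. Copositive reformulations [14] are exact, but use an intractable cone. Affine decision rules [3] are tractable and widely used in robust UC [18, 24], but the guarantees known to us do not cover binding ramp limits together with output limits. Table 1 lists the closest results.

**Table 1: Related results**

| Reference | Recourse | Result |
|---|---|---|
| [5] | covering type, $m$ rows | affine rules lose $O(\sqrt m)$ in cost |
| [11] | nonnegative matrix, $n$ columns | $O(\log n/\log\log n)$ in cost for a budget set |
| [15] | general linear | when affine rules are exact for all right-hand sides |
| [18] | dispatch | affine rules are exact in special cases, such as no ramp or line limits |
| [1] | network flow | separation is NP-hard for budget sets |
| [12] | dispatch with ramps | sampled values converge, for fixed $T$ |

Our contributions are the following.

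- *A compact program for every fleet.* A formulation of size $O(IT^2)$ has widening factor at most $2(1+\ln T)$ (Theorem 3.1). The proof uses Bourgain's embedding method [7], as do the flow-cut theorems of [2, 10, 17]. The additional step is to absorb asymmetric convex costs, and the choice of a nominal dispatch, into two-point distributions.
- *An exact program for a fixed fleet.* With positive ramp limits and bounded integer prices, its size is linear in $T$ (Theorem 4.1). It combines a bound on ramp multipliers with standard dynamic programming ideas [6, 20].
- *A threshold in the ramp limits.* The compact program is exact if every unit can cross its range in one period. With any smaller ramp ratio, a single bus can imitate a network (Lemma 5.1). Exact semidefinite formulations can then require exponential size (Theorem 5.1). The order $\log T$ also becomes optimal among polynomial-size linear formulations (Theorem 5.2), by an adaptation of the methods of [8, 9].

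Section 2 states the model. Sections 3 and 4 develop the two formulations. Section 5 analyses the fleet behind the lower bounds, and Section 6 concludes. Two technical lemmas are proved in Appendix A.

## 2 Moment robust unit commitment problem

### 2.1 Two-stage model

For each unit $i=1,\dots,I$ and period $t=1,\dots,T$, the first stage chooses a commitment $u_{it}\in\{0,1\}$, an output $q_{it}$, and nonnegative reserves $r^{up}_{it},r^{dw}_{it}$ within given bounds. The *window* $[q_{it}-r^{dw}_{it},\,q_{it}+r^{up}_{it}]$ must lie in $[\underline q_iu_{it},\,\bar q_iu_{it}]$, where $\underline q_i\ge0$ and $\bar q_i>0$.

The $n-1$ constraint (2.9) of [12] is a lower bound on load shedding. We make this bound a first-stage variable $\sigma_t\ge0$, subject to

$$\sum_{j\ne i}(q_{jt}+r^{up}_{jt})+\sigma_t\ge\bar l_t\qquad\forall i,t,$$

where the peak loads $\bar l_t$ are fixed data. The ramp limits from period $t$ to period $t+1$ are

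$$U_{it}=RU_iu_{it}+SU_i(1-u_{it}),\qquad D_{it}=RD_iu_{i,t+1}+SD_i(1-u_{i,t+1}).$$

Let $\mathcal X$ be the set of such schedules $x=(u,q,r,\sigma)$ for which every unit has a trajectory that respects its windows and ramp limits.

In the second stage, unit $i$ produces $y_{it}$ at cost

$$\phi_{it}(y)=\max\{c_i^+(y-q_{it}),\,c_i^-(y-q_{it})\}$$

inside its window, and at infinite cost outside it. We assume $c_i^-\le c_i^+$. In the notation of [12], $c_i^+=\hat c_i^{up}$ and $c_i^-=-\hat c_i^{dw}$. Shedding minus spillage is denoted by $y_{0t}$ and costs

$$\phi_{0t}(y)=\max\{c_t^{ls}y,\ c_t^{ls}\sigma_t+c_t^{ws}(\sigma_t-y)\},$$

with $c_t^{ls},c_t^{ws}\ge0$. For a net load $\xi\in\mathbb R^T$, the recourse cost is

$$g(x,\xi)=\min\Big\{\sum_{i=0}^I\sum_{t=1}^T\phi_{it}(y_{it}):\ \sum_{i=0}^Iy_{it}=\xi_t\ \ \forall t,\quad -D_{it}\le y_{i,t+1}-y_{it}\le U_{it}\ \ \forall i\ge1,\ t<T\Big\}.\tag{2.1}$$

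For $x\in\mathcal X$ it is finite and convex in $\xi$.

### 2.2 Formulations and widening factors

Fix a mean $\mu$ and widths $\delta_t>0$. For $\kappa\ge1$, let $\Xi_\kappa=\prod_t[\mu_t-\kappa\delta_t,\mu_t+\kappa\delta_t]$. Let $H_\kappa(x)$ be the supremum of $\mathbb E\,g(x,\xi)$ over distributions on $\Xi_\kappa$ with mean $\mu$. The robust UC problem is to minimize $c^\top x+H_1(x)$ over $\mathcal X$. By [12, Proposition 3.1],

$$H_1(x)=\min_{\alpha\in\mathbb R^T}\max_{\xi\in\Xi_1}\{g(x,\xi)-\alpha^\top(\xi-\mu)\}.\tag{2.2}$$

Two-point distributions give

$$H_\kappa(x)\ge\tfrac12[g(x,\mu+\eta)+g(x,\mu-\eta)]\qquad\text{whenever }\mu+\eta\in\Xi_\kappa.\tag{2.3}$$

**Definition 2.1** *A linear formulation is a system of linear equations and inequalities in $x$, a scalar $h$ and continuous auxiliary variables. For $x\in\mathcal X$ it must be solvable exactly when $h\ge\hat H(x)$, for some function $\hat H$. A semidefinite formulation may also contain linear matrix inequalities. The size is the number of inequalities, each matrix inequality counting as its order. The formulation has factor $\kappa$ if $H_1\le\hat H\le H_\kappa$ on $\mathcal X$. It is exact if $\kappa=1$.*

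Minimizing $c^\top x+h$ with such a formulation gives a value between the robust optimal values for $\Xi_1$ and $\Xi_\kappa$. Any finite conic description of the semi-infinite constraint in [12] would yield an exact formulation.

## 3 Decision rule approach

We first write (2.1) as a flow problem, by the familiar device of differencing consecutive equations. Take *hubs* $o_0,\dots,o_T$ and nodes $(i,t)$ for $i\ge1$ and $0<t<T$. Identify $(0,t)$ with $o_t$, $(i,0)$ with $o_0$, and $(i,T)$ with $o_T$. There are two kinds of arc.

- The arc $(i,t-1)\to(i,t)$ carries $y_{it}$ and has cost $\phi_{it}$.
- For $i\ge1$ and $0<t<T$, the arc $o_t\to(i,t)$ carries $y_{i,t+1}-y_{it}$. Its cost is zero on $[-D_{it},U_{it}]$ and infinite elsewhere.

Write $\phi_e$ for the cost of arc $e$ and $\operatorname{div}f$ for the vector of net outflows. Let $\chi_t$ equal $1$ at $o_{t-1}$, $-1$ at $o_t$, and $0$ elsewhere. Conservation at the nodes $(i,t)$ defines the ramp flows, and conservation at the hubs is the differenced power balance. Hence

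$$g(x,\xi)=\min\Big\{\sum_e\phi_e(f_e):\ \operatorname{div}f=\sum_t\xi_t\chi_t\Big\}.\tag{3.1}$$

Now define

$$
\begin{aligned}
H_{\rm aff}(x)=\min\quad&\Theta(f^0,s):=\tfrac12\sum_e[\phi_e(f^0_e+s_e)+\phi_e(f^0_e-s_e)]\\
\text{s.t.}\quad&\operatorname{div}f^0=\sum_t\mu_t\chi_t,\\
&\operatorname{div}f^t=\delta_t\chi_t\quad(t=1,\dots,T),\\
&\sum_{t=1}^T|f^t_e|\le s_e\quad\forall e.
\end{aligned}\tag{3.2}
$$

There are $O(IT)$ arcs, and the epigraph of each $\phi_e$ is described by $O(1)$ inequalities that are linear in $(x,f_e)$. So (3.2) is a linear formulation of size $O(IT^2)$. Put

$$\kappa_T=2\Big(1+\frac12+\dots+\frac1T\Big)\le2(1+\ln T).$$

The following lemma is Bourgain's random subset argument [7], with weights chosen to give an explicit constant.

**Lemma 3.1** *Let $\operatorname{dist}$ be a pseudometric on $T+1$ points. There are weights $\omega(Z)\ge0$ on the nonempty proper subsets, of total mass $\kappa_T/2$, such that for all points $u,v$,*

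$$\sum_Z\omega(Z)\,|\operatorname{dist}(u,Z)-\operatorname{dist}(v,Z)|\ge\tfrac12\operatorname{dist}(u,v).$$

**Proof:** Let $\omega(Z)=\int_0^1\theta^{|Z|-1}(1-\theta)^{T+1-|Z|}\,d\theta$. The sets of size $k$ have total mass $1/k$, so the total is $\kappa_T/2$.

For $0\le r<\operatorname{dist}(u,v)/2$, the closed balls of radius $r$ about $u$ and $v$ are disjoint. Let their sizes be $a$ and $b$. The sets that miss the first ball and meet the second have mass

$$\int_0^1(1-\theta)^a\,\frac{1-(1-\theta)^b}{\theta}\,d\theta=\sum_{j=1}^b\frac1{a+j}\ge\frac b{a+b}.$$

By symmetry, the sets meeting exactly one ball have mass at least $1$. For each of them, $r$ lies between $\operatorname{dist}(u,Z)$ and $\operatorname{dist}(v,Z)$. Integrating over $r$ proves the claim. □

**Theorem 3.1** *For every $x\in\mathcal X$,*

$$H_1(x)\le H_{\rm aff}(x)\le H_{\kappa_T}(x).$$

*If all four ramp limits of every unit $i$ are at least $\bar q_i$, then $H_{\rm aff}=H_1$.*

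**Proof:** Write $\kappa=\kappa_T$.

*Step 1: the lower inequality.* Take a feasible point of (3.2), and serve the load $\xi_t=\mu_t+\delta_t\zeta_t$ by the flow $f=f^0+\sum_t\zeta_tf^t$. Under any distribution on $\Xi_1$ with mean $\mu$, the flow $f_e$ lies in $[f^0_e-s_e,f^0_e+s_e]$ and has mean $f^0_e$. A convex function lies below its chord, so $\mathbb E\,g(x,\xi)\le\Theta(f^0,s)$.

*Step 2: candidate solutions.* For $\epsilon\in\{\pm1\}^T$, let $f^\pm$ be optimal in (3.1) for the loads $(\mu_t\pm\kappa\epsilon_t\delta_t)_t$. Set

$$\bar f^\epsilon=\tfrac12(f^++f^-),\qquad v^\epsilon=\tfrac12(f^+-f^-),\qquad s^\epsilon_e=|v^\epsilon_e|.$$

Then $\operatorname{div}\bar f^\epsilon=\sum_t\mu_t\chi_t$, and (2.3) gives $\Theta(\bar f^\epsilon,s^\epsilon)\le H_\kappa(x)$. Both properties survive convex combinations.

Let $\mathcal S$ be the polyhedron of vectors $s$ for which flows $f^1,\dots,f^T$ as in (3.2) exist. It remains to show that $\mathcal S$ meets the convex hull of the $s^\epsilon$.

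*Step 3: separation.* Suppose it does not. Since $\mathcal S$ is closed under increasing $s$, strict separation gives arc lengths $\ell\ge0$ with

$$\ell^\top s^\epsilon<\min_{s\in\mathcal S}\ell^\top s=\sum_t\delta_t\operatorname{dist}(o_{t-1},o_t)\qquad\forall\epsilon.\tag{3.3}$$

Here $\operatorname{dist}$ is the undirected shortest path distance for $\ell$. Apply Lemma 3.1 to the hubs and average. This gives a set $Z$ of hubs for which $p=\operatorname{dist}(\cdot,Z)$, defined on all nodes, satisfies

$$\kappa\sum_t\delta_t|p(o_{t-1})-p(o_t)|\ge\sum_t\delta_t\operatorname{dist}(o_{t-1},o_t).$$

Choose $\epsilon_t$ to be the sign of $p(o_{t-1})-p(o_t)$. The function $p$ changes by at most $\ell_e$ along arc $e$, so

$$\ell^\top s^\epsilon\ge p^\top\operatorname{div}v^\epsilon=\kappa\sum_t\delta_t|p(o_{t-1})-p(o_t)|.$$

This contradicts (3.3).

*Step 4: fast units.* Take optimal dispatches for the loads $\mu\pm\delta$. In each period $t$, interpolate linearly between them according to $\xi_t$. This defines $f^0,\dots,f^T$, and we set $s_e=\sum_{t\ge1}|f_e^t|$. On a ramp arc, the values $f_e^0\pm s_e$ are differences of two outputs in $[0,\bar q_i]$, so they are feasible. Hence $\Theta=\frac12[g(x,\mu+\delta)+g(x,\mu-\delta)]\le H_1(x)$. □

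Steps 1–3 use only (3.1). They therefore apply to any polyhedral convex flow recourse in which the uncertain amounts are sent between $T+1$ terminals.

## 4 Dual state approach

In this section all prices $c_i^\pm,c_t^{ls},c_t^{ws}$ are integers of absolute value at most $C$, where $C\ge1$. Let $\tau$ be a positive integer such that either $\tau=T$, or

$$\tau\min\{RU_i,RD_i,SU_i,SD_i\}\ge\bar q_i\qquad\forall i.$$

Give the balance equations multipliers $\lambda_t\in[-c_t^{ws},c_t^{ls}]$. Give the ramp constraints multipliers $\nu_t\in\mathbb R^I$, with $\nu_0=\nu_T=0$, and put $\lambda_{it}=\lambda_t+\nu_{it}-\nu_{i,t-1}$. Linear programming duality gives

$$g(x,\xi)=\max_{\lambda,\nu}\sum_t[\lambda_t\xi_t-\Psi_t(x;\lambda_t,\nu_{t-1},\nu_t)],\tag{4.1}$$

where

$$\Psi_t=\sigma_t(\lambda_t-c_t^{ls})+\sum_{i=1}^I\Big[q_{it}\lambda_{it}+r^{up}_{it}(\lambda_{it}-c_i^+)_++r^{dw}_{it}(c_i^--\lambda_{it})_++U_{it}(\nu_{it})_++D_{it}(-\nu_{it})_+\Big].$$

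The last two terms are absent for $t=T$. For fixed multipliers, $\Psi_t$ is affine in $x$.

**Lemma 4.1** *For $x\in\mathcal X$ and any $\xi$, the maximum in (4.1) is attained at an integer point with $|\nu_{it}|\le2C\tau$ for all $i,t$.*

**Proof:** Fix an optimal dispatch $y$. The multipliers are optimal exactly when

- $\lambda_t\in\partial\phi_{0t}(y_{0t})$ and $\lambda_{it}\in\partial\phi_{it}(y_{it})$, and
- $\nu_{it}$ lies in the normal cone of $[-D_{it},U_{it}]$ at $y_{i,t+1}-y_{it}$.

Introduce the potentials $\sum_{s\le t}\lambda_s$ at $o_t$ and $\sum_{s\le t}\lambda_s+\nu_{it}$ at $(i,t)$. The conditions become difference constraints with integer or infinite bounds, so they have an integer solution. Choose one that minimizes $\sum|\nu_{it}|$.

Suppose $\nu_{it}>2C\tau$. Let $[a,b]\ni t$ be a maximal interval on which $\nu_{is}>0$. The unit ramps up at its limit throughout this interval, so $b-a+1\le\tau$. Also,

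$$\nu_{it}\le\sum_{s=a}^t(\lambda_{is}-\lambda_s),\qquad \nu_{it}\le\sum_{s=t+1}^{b+1}(\lambda_s-\lambda_{is}).$$

Since $|\lambda_s|\le C$, there are $s\in[a,t]$ and $s'\in[t+1,b+1]$ with $\lambda_{is}>C$ and $\lambda_{is'}<-C$.

Decrease $\nu_{is},\dots,\nu_{i,s'-1}$ by one. They remain nonnegative. The only other effect is to move $\lambda_{is}$ and $\lambda_{is'}$ one step towards $[-C,C]$. Each subdifferential $\partial\phi_{it}(y_{it})$ is an interval containing $c_i^-$ or $c_i^+$, so all conditions still hold. This contradicts minimality. The case $\nu_{it}<-2C\tau$ is symmetric. □

**Theorem 4.1** *Under the assumptions of this section, there is an exact linear formulation of size at most $1+2T(2C+1)(4C\tau+1)^{2I}$.*

**Proof:** Let the states at time $t$ be the integer vectors in $[-2C\tau,2C\tau]^I$, with only the state $0$ at times $0$ and $T$. Introduce variables $\alpha_t$ and $V_t(\nu)$. Impose $V_T(0)=0$, $h\ge V_0(0)$, and

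$$V_{t-1}(\nu)\ge V_t(\nu')+\lambda\mu_t\pm\delta_t(\lambda-\alpha_t)-\Psi_t(x;\lambda,\nu,\nu')$$

for all $t$, all states $\nu,\nu'$, both signs, and all integers $\lambda\in[-c_t^{ws},c_t^{ls}]$.

For fixed $x$ and $\alpha$, the least feasible $V_0(0)$ is the length of a longest path through the states. By (4.1) and Lemma 4.1, this length is the inner maximum in (2.2). Minimizing over $\alpha$ gives $H_1(x)$. □

For a fixed fleet with positive ramp limits, $\tau$ does not depend on $T$. With bounded prices the size is then $O(T)$.

## 5 Case study: a fleet that imitates a network

### 5.1 Data

Fix $\rho\in(0,1)$, integers $m\ge1$ and $T\ge2m$, and a set $\mathcal E$ of pairs $a<b$ from the *nodes* $\{0,\dots,m\}$. Put

$$M=(m+2)^2,\qquad w_0=\tfrac12\min\{\rho,1-\rho\},\qquad\delta_t=\delta=w_0/T.$$

Every unit has output range $[0,1]$, reserve bounds $[0,1]$, all four ramp limits equal to $\rho$, and a single price $c_i^-=c_i^+$. We call $\rho$ the *ramp ratio*.

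For $w\in[0,w_0]^{\mathcal E}$, the schedule $x(w)$ keeps every unit on, has $\sigma=0$, and is otherwise as follows.

- Each pair $ab\in\mathcal E$ has a *link unit* with price $M+a+b$. In periods $2a<t\le2b$ its output is $(1+\rho)/2$ for odd $t$ and $(1-\rho)/2$ for even $t$, and both reserves equal $w_{ab}$. In other periods its output is $1/2$, with no reserve.
- One *balancing unit* has price $2M$ and output $1/2$. Both reserves equal $w_0$, except in periods $2,4,\dots,2m$, where they are zero.
- Two *standby units* have price $2M$, output $0$, up reserve $1$ and no down reserve.

Set $\mu_t=\sum_iq_{it}$, $\bar l_t=\mu_t+\delta$, $c_t^{ls}=3M$ and $c_t^{ws}=1$. None of these data depends on $w$. The standby units ensure the $n-1$ criterion, so $x(w)\in\mathcal X$. The map $w\mapsto x(w)$ is affine.

For a set $S$ of nodes, let $w(\partial S)$ be the total weight of the pairs that $S$ separates. Let $n(S)$ be the number of consecutive pairs $(j-1,j)$ that it separates. Finally, put $\lambda^0_{2j}=4j-2$ for $1\le j\le m$, and $\lambda_t^0=2M$ in all other periods.

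**Lemma 5.1** *Let $1\le\kappa\le T/2$.*

*(a) For every $p\in[-1,1]^{m+1}$,*

$$H_1(x(w))\ge\delta\sum_{j=1}^m|p_j-p_{j-1}|-\sum_{ab\in\mathcal E}w_{ab}|p_a-p_b|.$$

*(b) Suppose $\mu+\eta\in\Xi_\kappa$, and there are numbers $f_{ab}$ with $|f_{ab}|\le w_{ab}$ and $\sum_{a<j\le b}f_{ab}=\eta_{2j}$ for $j=1,\dots,m$. Then $g(x(w),\mu+\eta)\le\eta^\top\lambda^0$.*

*(c) If $w(\partial S)\ge\kappa\delta\,n(S)$ for all $S$, then $H_\kappa(x(w))\le0$. For $\kappa=1$ the converse holds.*

**Proof:** (a) Obtain $\lambda$ from $\lambda^0$ by adding $p_j-p_{j-1}$ in period $2j$, for each $j$. Then $0\le\lambda_t\le2M$.

Consider a feasible dispatch for the load $\mu+\eta$. Let $\Delta_{it}=y_{it}-q_{it}$ and $\Delta_{0t}=y_{0t}$. The cost minus $\lambda^\top\eta$ equals $\sum_{i,t}(\phi_{it}(y_{it})-\lambda_t\Delta_{it})$. The terms for shedding, spillage, the balancing unit and the standby units are nonnegative.

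For the link unit $ab$, put $\Gamma_t=\sum_{s=2a+1}^t(\lambda_s-M-a-b)$. Direct summation gives

$$\Gamma_{2j}=2(j-a)(j-b)+p_j-p_a,\qquad\Gamma_{2j+1}=\Gamma_{2j}+M-a-b.$$

So for $2a<t<2b$ we have $\Gamma_t\le0$ when $t$ is even and $\Gamma_t\ge0$ when $t$ is odd. By summation by parts, this unit contributes

$$\sum_{t=2a+1}^{2b-1}\Gamma_t(\Delta_{t+1}-\Delta_t)-(p_b-p_a)\Delta_{2b}.$$

After an odd period the schedule already falls at the ramp limit, so $\Delta_{t+1}\ge\Delta_t$. After an even period it rises at the limit, so $\Delta_{t+1}\le\Delta_t$. Every term of the sum is therefore nonnegative, and

$$g(x(w),\mu+\eta)\ge\lambda^\top\eta-\sum_{ab}w_{ab}|p_a-p_b|.$$

Take $\eta_{2j}=\delta\operatorname{sign}(p_j-p_{j-1})$, and $\eta_t=0$ in the other periods. Average the bounds for $(p,\eta)$ and $(-p,-\eta)$, and apply (2.3).

(b) Shift the link unit $ab$ by the constant $f_{ab}$ in periods $2a<t\le2b$. Its interior ramps do not change, and its two end ramps are at most $\rho/2+w_0\le\rho$.

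The remaining imbalance is zero in periods $2,4,\dots,2m$ and at most $2\kappa\delta\le w_0$ elsewhere. The balancing unit covers it, with ramps at most $2w_0\le\rho$. With $p=0$, all contributions computed in (a) vanish, so the cost is $\eta^\top\lambda^0$.

(c) The equations in (b) say that $f$ is a flow on $\mathcal E$ with net supplies $\sum_j\eta_{2j}(\mathbf 1_{j-1}-\mathbf 1_j)$. The total supply of a set $S$ is at most $\kappa\delta\,n(S)$ in absolute value. By the max-flow min-cut theorem, $f$ exists for every $\eta$. Taking expectations in (b) gives $H_\kappa\le0$. For the converse, apply (a) with $p=1$ on $S$ and $p=-1$ elsewhere. □

### 5.2 Exact formulations

We use two results on semidefinite descriptions of polytopes.

- The least size of such a description differs by at most one from the positive semidefinite rank of the slack matrix [13]. Passing to the polar transposes that matrix, and so changes the least size by at most a constant.
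- There are $c_0>0$ and $D_0$ such that, for all large $n$, some $n$-vertex graph of degree at most $D_0$ has a stable set polytope whose semidefinite descriptions all have size at least $e^{c_0n}$ [23, Main Theorem 4].

**Theorem 5.1** *There is $c>0$ with the following property. For every $\rho\in(0,1)$ and all sufficiently large $I$ and $T$, some instance with at most $I$ units, $T$ periods and ramp ratio $\rho$ has no exact semidefinite formulation of size below $\exp(c\min\{I,T\})$.*

**Proof:** For a graph $F$ on $\{1,\dots,n\}$, let

$$P_F=\operatorname{conv}\{(z_uz_v)_{uv\in F}:z\in\{\pm1\}^n\}.$$

Averaging over the $z$ with $z_uz_v$ fixed shows that $P_F$ contains all signed unit vectors. Hence its polar $P_F^\circ$ lies in $[-1,1]^F$.

*Step 1: a function of cuts.* Take $m=2n+1$, and name the nodes $s=0$, $s'=1$, $v^+=2v$ and $v^-=2v+1$. Write $[ab]=1$ if $S$ separates $a$ from $b$, and $[ab]=0$ otherwise. For $\gamma\in[-1,1]^F$, define

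$$
\begin{aligned}
\Phi_\gamma(S)={}&n^3\sum_{a\ne s,s'}([sa]+[as']-[ss'])+n^2\sum_v([ss']-[v^+v^-])\\
&+\sum_{uv\in F}\big((1+\gamma_{uv})[u^+v^+]+(1-\gamma_{uv})[u^+v^-]-[ss']\big)+[ss'].
\end{aligned}
$$

There are three cases.

- If $[ss']=0$, either $S$ separates nothing and $\Phi_\gamma=0$, or $\Phi_\gamma\ge2n^3-n^3>0$.
- If $[ss']=1$ and some $[v^+v^-]=0$, then $\Phi_\gamma\ge n^2-|F|>0$.
- Otherwise, let $z_v=\pm1$ record whether $v^+\in S$. Then $\Phi_\gamma=1-\sum_{uv\in F}\gamma_{uv}z_uz_v$.

So $\Phi_\gamma\ge0$ on all sets exactly when $\gamma\in P_F^\circ$.

*Step 2: a section of the formulation.* Let $\mathcal E$ consist of the consecutive pairs and the pairs occurring in $\Phi_\gamma$. The fleet then has at most $2|F|+6n+4$ units.

Write $\Phi_\gamma=\sum k_{ab}(\gamma)[ab]$. The coefficients are affine in $\gamma$, and only consecutive pairs can have negative coefficients. Put

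$$w_{ab}(\gamma)=\delta\,\mathbf 1_{\{b=a+1\}}+\varepsilon k_{ab}(\gamma).$$

For small $\varepsilon>0$ this lies in $[0,w_0]$ for all $\gamma\in[-1,1]^F$. By Lemma 5.1(c), $H_1(x(w(\gamma)))\le0$ exactly when $\gamma\in P_F^\circ$. Setting $h=0$ in an exact formulation of size $N$ therefore describes $P_F^\circ$ with size $N+2|F|$.

*Step 3: choice of $F$.* Take the graph of [23] and add a vertex $o$ adjacent to all the others. Put $y_v=(1-z_oz_v)/2$. Both $y_v$ and, for each original edge $uv$, the product $y_uy_v$ are affine in the coordinates of $P_F$. The face on which all these products vanish projects onto the stable set polytope.

Since $|F|=O(n)$, we obtain $N\ge e^{\Omega(n)}$. Take $n$ to be a small constant multiple of $\min\{I,T\}$. □

Reference [23] is a preprint. Taking $F$ complete and using instead the published bound $2^{\Omega(n^{2/13})}$ for the cut polytope [16] gives size $2^{\Omega(T^{2/13})}$ with at most $T^2$ units.

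In the other direction, enumerating the vertices of $\Xi_1$ in (2.2) gives an exact formulation of size $O(2^TIT)$. The instances above have integer prices $O(n^2)$, so Theorem 4.1 also shows that for them the exponent is correct up to a logarithmic factor in $I$ and $T$.

### 5.3 Approximate formulations

**Theorem 5.2** *For each integer $\beta\ge2$ there is $c_\beta>0$ with the following property. For every $\rho\in(0,1)$ and all sufficiently large $T$, some instance with at most $T^2$ units and ramp ratio $\rho$ has no linear formulation of size at most $T^\beta$ and factor below $c_\beta\ln T$.*

**Proof:** For each large prime $q\equiv1\pmod{20}$, there is a 6-regular graph $G$ on $n=q(q^2-1)/2$ vertices with girth at least $\frac23\log_5n$. All its eigenvalues but one lie in $[-2\sqrt5,2\sqrt5]$ [19]. By the prime number theorem for progressions we can take $T/5\le n\le T/4$.

Let $m=2n-1$, let $\mathcal E$ contain all pairs, and name the nodes $v^+=2v-2$ and $v^-=2v-1$. Suppose a linear formulation has size at most $T^\beta$ and factor $\kappa\le\ln T$.

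*Step 1: schedules of zero cost.* Let $\theta=(\pi,\epsilon)$ consist of a bijection $\pi:\{1,\dots,n\}\to V(G)$ and signs $\epsilon\in\{\pm1\}^n$. Whenever $\{\pi u,\pi v\}$ is an edge of $G$, give weight $4\kappa\delta$ to the two pairs

$$\{u^{\epsilon_u},v^{-\epsilon_v}\}\quad\text{and}\quad\{u^{-\epsilon_u},v^{\epsilon_v}\}.$$

Give all other pairs weight zero, and call the result $w^\theta$.

Its support is the bipartite double cover of $G$, whose second eigenvalue is at most $2\sqrt5$. So at least $\frac12\min\{|S|,|S^c|\}$ of its edges leave any set $S$. Also $n(S)\le2\min\{|S|,|S^c|\}$. Lemma 5.1(c) gives $\hat H(x(w^\theta))\le H_\kappa(x(w^\theta))\le0$.

*Step 2: factorization.* Restrict the formulation to $x=x(w)$ with $w\in[0,w_0]^{\mathcal E}$. For $z\in\{\pm1\}^n$, take $p(v^\pm)=\pm z_v$ in Lemma 5.1(a). This shows that

$$h-2n\delta+\sum_{ab}w_{ab}|p_a-p_b|\ge0$$

is valid on the restricted polyhedron. By Farkas' lemma, the left side is a nonnegative combination of $1$ and the slacks of the defining inequalities. Evaluate it at a solution with $w=w^\theta$ and $h=0$, and divide by $2n\delta$:

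$$f_\theta(z):=\frac{4\kappa}n\sum_{\{\pi u,\pi v\}\in E(G)}(1+\epsilon_u\epsilon_vz_uz_v)-1=\sum_{k=1}^KA_k(\theta)B_k(z).$$

Here $A_k,B_k\ge0$ and $K=O(n^\beta)$. Normalize each $B_k$ to have mean $1$. Since $f_\theta\le24\kappa$, we have $\sum_kA_k(\theta)\le24\kappa$.

*Step 3: a separating functional.* Put $d=8(\beta+1)$ and $R=\lfloor\ln n/(4d^2)\rfloor$. For $S\subseteq V(G)$, an *$S$-join* is an edge set whose odd-degree vertices are exactly $S$. Let $j(S)$ be the least size of an $S$-join, or $\infty$ if there is none. Define

$$\psi(S)=\begin{cases}(-1)^{j(S)}\,(1-j(S)/R)^{2d},&j(S)<R,\\0,&\text{otherwise.}\end{cases}$$

For a function $B$ on $\{\pm1\}^n$ with Fourier coefficients $\hat B(S)$, let

$$\mathcal L_\theta B=\sum_{|S|\le d}\hat B(S)\,\psi(\pi S)\prod_{v\in S}\epsilon_v.$$

The graph has $3n$ edges, and $\psi\le-1+2d/R$ on each of them. Hence

$$\mathcal L_\theta f_\theta\le24\kappa d/R-1.\tag{5.1}$$

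By Lemma A.2 and a union bound, some $\theta$ satisfies $\mathcal L_\theta B_k\ge-n^{-1/32}$ for all $k$ with $\max B_k\le n^{2d}$. For every other $k$ we have $A_k(\theta)\le24\kappa n^{-2d}$ and $|\mathcal L_\theta B_k|\le(n+1)^d$. Therefore $\mathcal L_\theta f_\theta\ge-o(1)$.

Together with (5.1), this gives $\kappa\ge R/(48d)$ for large $T$. □

The proof also explains why we measure widening and not relative cost. We have $H_1(x(w^\theta))=0$, yet for $\kappa=1$ and large $T$, every polynomial-size linear formulation with $\hat H\ge H_1$ is positive at one of these schedules.

### 5.4 Comparison with sampling

The same fleet shows how much widening the sampling scheme of [12] needs.

**Proposition 5.1** *Let $m=\lfloor T/2\rfloor$ and $1\le\kappa\le T/2$. There is a schedule with $H_1>0$ for which the following holds. If the maximum in (2.2) is taken over $N$ independent uniform samples from $\Xi_\kappa$, the resulting value is at most $0$ with probability at least $1-2N\exp(-m/(8\kappa^2))$.*

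**Proof:** Give weight $w_0$ to pairs of equal parity, weight $m\delta/2$ to the pair $01$, and weight zero to the rest. Lemma 5.1(a) with $p_j=(-1)^j$ gives $H_1\ge m\delta$.

For a sample $\mu+\eta$, send the supply of each node directly to node $0$ or node $1$, according to parity. This gives a flow as in Lemma 5.1(b) whenever $|\sum_j(-1)^j\eta_{2j}|\le m\delta/2$. By Hoeffding's inequality, that condition fails with probability at most $2\exp(-m/(8\kappa^2))$. If it holds for every sample, take $\alpha=\lambda^0$. □

Uniform sampling thus needs a factor $\Omega(\sqrt{T/\log(2N)})$ to give a safe bound.

## 6 Conclusion

For a box centred at the mean, we have determined when the semi-infinite constraint of [12] has a small replacement. An exact one exists when ramp limits cannot bind. One also exists for a fixed fleet with positive ramp limits and bounded integer prices. For growing fleets, any ramp ratio below one can force exact semidefinite formulations to be exponentially large. The best worst-case widening factor of a polynomial-size linear formulation is then $\Theta(\log T)$, and (3.2) attains it.

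These are worst-case results, and we report no numerical experiments. The guarantee $\kappa_{24}\approx7.6$ is too large to serve as an engineering margin, and the constant in Theorem 4.1 is exponential in $I$. We have not determined the best factor of polynomial-size semidefinite formulations. Nor have we treated transmission limits or supports that are strongly asymmetric about the mean.

## References

[1] A. Atamtürk and M. Zhang. Two-stage robust network flow and design under demand uncertainty. *Operations Research*, 55, 2007.

[2] Y. Aumann and Y. Rabani. An $O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm. *SIAM Journal on Computing*, 27, 1998.

[3] A. Ben-Tal, A. Goryashko, E. Guslitzer and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99, 2004.

[4] A. Ben-Tal and A. Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM Journal on Optimization*, 12, 2002.

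[5] D. Bertsimas and V. Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming*, 134, 2012.

[6] D. Bienstock and N. Özbay. Computing robust basestock levels. *Discrete Optimization*, 5, 2008.

[7] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics*, 52, 1985.

[8] S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63, 2016.

[9] M. Charikar, K. Makarychev and Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. *STOC*, 2009.

[10] C. Chekuri, S. Kannan, A. Raja and P. Viswanath. Multicommodity flows and cuts in polymatroidal networks. *SIAM Journal on Computing*, 44, 2015.

[11] O. El Housni and V. Goyal. On the optimality of affine policies for budgeted uncertainty sets. *Mathematics of Operations Research*, 46, 2021.

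[12] A. Gourtani, H. Xu, D. Pozo and T.-D. Nguyen. Robust unit commitment with $n-1$ security criteria. *Mathematical Methods of Operations Research*, 83, 2016.

[13] J. Gouveia, P. A. Parrilo and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38, 2013.

[14] G. A. Hanasusanto and D. Kuhn. Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. *Operations Research*, 66, 2018.

[15] V. Leclère. When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389, 2026.

[16] J. R. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.

[17] N. Linial, E. London and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15, 1995.

[18] Á. Lorca, X. A. Sun, E. Litvinov and T. Zheng. Multistage adaptive robust optimization for the unit commitment problem. *Operations Research*, 64, 2016.

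[19] A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. *Combinatorica*, 8, 1988.

[20] R. K. Martin, R. L. Rardin and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38, 1990.

[21] A. J. McNeil and J. Nešlehová. Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. *Annals of Statistics*, 37, 2009.

[22] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[23] N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[24] P. Xiong, P. Jirutitijaroen and C. Singh. A distributionally robust optimization model for unit commitment considering uncertain wind power generation. *IEEE Transactions on Power Systems*, 32, 2017.

## A Properties of the separating functional

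We keep the notation of Theorem 5.2, with $d$ fixed and $n$ large. The girth of $G$ exceeds $d^2R$.

Lemma A.1 follows the construction of local distributions in [9], with the simplex representation of [21] in place of independent coin flips. Lemma A.2 follows the strategy of [8]. The widths $\delta_t$ are fixed data here, so we relabel the whole graph where [8] plants a small instance.

**Lemma A.1** *For every $Y\subseteq V(G)$ with $|Y|\le d$, there is a random $z\in\{\pm1\}^Y$ with $\mathbb E\prod_{v\in S}z_v=\psi(S)$ for all $S\subseteq Y$.*

**Proof:** Let $\mathcal F$ consist of $Y$ and all paths of length less than $R$ between vertices of $Y$. By the girth bound each pair has at most one such path. So $\mathcal F$ has fewer than $d^2R$ edges and is a forest. Its leaves lie in $Y$. Cutting it at $Y$ and at the vertices of degree at least three gives at most $2d$ segments, of lengths $l_k$.

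Draw $X$ uniformly from the simplex $\{X\in\mathbb R_+^{2d}:\sum_kX_k\le R\}$. For any set $\mathcal A$ of segments,

$$\operatorname{Prob}(X_k>l_k\ \ \forall k\in\mathcal A)=\Big(1-\sum_{k\in\mathcal A}l_k/R\Big)_+^{2d}.$$

Give segment $k$ the sign $(-1)^{l_k}$ if $X_k>l_k$, and an independent fair sign otherwise. In each tree, give one vertex of $Y$ an independent fair sign, and propagate it by multiplying along segments.

If $\mathcal F$ contains no $S$-join, then $S$ meets some tree in an odd number of vertices, and the expectation is zero. Otherwise the $S$-join $J$ in $\mathcal F$ is unique and is a union of segments. The expectation is then $(-1)^{|J|}(1-|J|/R)_+^{2d}$.

If $j(S)<R$, a minimum $S$-join in $G$ splits into paths of length less than $R$ between vertices of $S$. It therefore lies in $\mathcal F$ and equals $J$. If $j(S)\ge R$, both cases give zero. □

**Lemma A.2** *Let $B:\{\pm1\}^n\to[0,n^{2d}]$ have mean $1$. For uniformly random $\theta$,*

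$$\operatorname{Prob}(\mathcal L_\theta B<-n^{-1/32})=O(n^{-d/8}),$$

*with a constant depending only on $d$.*

**Proof:** Call two distinct vertices *near* if their distance is less than $R$. Each vertex is near at most $6^R\le\sqrt n$ others. Call a set *clustered* if each of its vertices is near another of its vertices. Then $\psi$ vanishes on sets that are not clustered.

A clustered set of size $k$ contains a forest of at least $k/2$ near pairs. Exposing $\pi$ along each possible forest shows that, for a fixed set $S$ of bounded size,

$$\operatorname{Prob}(\pi S\text{ is clustered})=O(n^{-|S|/4}).\tag{A.1}$$

We use two forms of hypercontractivity [22, Chapter 9]. For $0\le\eta\le1$,

$$\sum_S\eta^{|S|}\hat B(S)^2\le\|B\|_{1+\eta}^2.$$

For a polynomial $Z$ of degree at most $d$ in fair signs,

$$\mathbb EZ^{2q}\le(2q-1)^{dq}(\mathbb EZ^2)^q.$$

*Step 1: the large coefficients.* We have $\|B\|_{1+\eta}^2\le n^{4d\eta}$. Taking $\eta=1/\ln n$ gives

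$$W:=\sum_{|S|\le d}\hat B(S)^2=O((\ln n)^d).$$

Let $J$ be the union of the sets with $|S|\le d$ and $\hat B(S)^2>n^{-1/8}$. Then $|J|\le dWn^{1/8}$. Write $\mathcal L_\theta B=Z_0+Z$, where $Z_0$ collects the terms with $S\subseteq J$.

*Step 2: the term $Z_0$.* Let $J'$ be the largest subset of $J$ with clustered image. If $|J'|>d$, adding near pairs one at a time gives a subset of size $d+1$ or $d+2$ with clustered image. By (A.1), this has probability

$$O\big((|J|n^{-1/4})^{d+1}\big)=O(n^{-d/8}).$$

If $|J'|\le d$, only sets $S\subseteq J'$ contribute to $Z_0$. By Lemma A.1, $Z_0$ is then the expectation of the nonnegative function $\mathbb E[B\mid z_{J'}]$ under a probability distribution. Hence $Z_0\ge0$.

*Step 3: the term $Z$.* Given $\pi$, the variable $Z$ is a polynomial of degree at most $d$ in $\epsilon$. Its second moment is at most

$$X=\sum_{|S|\le d,\ S\not\subseteq J}\hat B(S)^2\,\mathbf 1\{\pi S\text{ is clustered}\}.$$

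Put $q=2d$ and expand $\mathbb EX^q$ over tuples $(S_1,\dots,S_q)$. Call $S_j$ *new* if it is not contained in the union of the earlier sets. If $k$ sets are new, the union has at least $k$ elements. By (A.1), all the images are then clustered with probability $O(n^{-k/4})$.

Given the earlier sets, the sum of $\hat B(S_j)^2$ over new choices of $S_j$ is at most $W$. Over the other choices it is at most $2^{qd}n^{-1/8}$, because $S_j\not\subseteq J$. Therefore

$$\mathbb EX^q=O\big((Wn^{-1/4}+2^{qd}n^{-1/8})^q\big)=O(n^{-q/8}).$$

It follows that $\mathbb EZ^{2q}=O(n^{-q/8})$. Markov's inequality gives

$$\operatorname{Prob}(|Z|>n^{-1/32})=O(n^{-q/16})=O(n^{-d/8}).$$

Combining this with Step 2 proves the lemma. □
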